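# Tree Augmentation, Odd Junctions and Subdeterminants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the NP-hard problem of making a tree 2-edge-connected by adding a minimum weight set of given links, with nonnegative integer weights. Let Δ be the largest absolute subdeterminant of its set covering matrix. We give a randomized exact algorithm whose running time is polynomial in the input size, in Δ and in the largest weight. For weights written in binary, we obtain a deterministic exact algorithm that is strongly polynomial for every fixed Δ, and a randomized $(1+\varepsilon)$-approximation in time polynomial in the input size, Δ and $1/\varepsilon$.

We also classify instances by the shape of a subtree containing all nodes at which total unimodularity fails. If this subtree ranges over a class closed under contraction, the problem with polynomially bounded weights is solvable in randomized polynomial time when the trees of the class have boundedly many leaves, and is NP-hard otherwise. The first case includes all instances on caterpillars.

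## 1. Introduction

In the *tree augmentation problem* we are given a tree and a family of weighted links between its nodes, and we look for a cheapest set of links whose addition makes the tree 2-edge-connected. This is a set covering problem, whose *graphic matrix* records the tree edges on the path of each link. It is NP-hard even for unit weights and trees of diameter four [14, 20]. The factor 2 of Frederickson and JáJá [14] was improved to $1.5+\varepsilon$ by Traub and Zenklusen [22], and then to 1.49 [7]. The linear relaxation is now known to have integrality gap below 2 [1].

Less is known about which instances can be solved exactly. Conforti, Galluccio and Proietti [8] associated a graph with each junction of the tree, and proved that the graphic matrix is totally unimodular precisely when all these graphs are bipartite. The problem is then a circulation problem. Call a junction *odd* if its graph is not bipartite. Fiorini, Groß, Könemann and Sanità [12] used binet matrices [2] to solve instances with only up-links and cross-links, in which only the root can be odd. Trees of diameter three are easy, and trees with $p$ leaves can be handled in time $4^p$ times a polynomial [20].

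A natural measure of the distance from total unimodularity is the largest absolute subdeterminant Δ. It is conjectured that integer programs are polynomially solvable for every fixed Δ. This is known for $\Delta=2$ [4], for matrices with two nonzeros per row or per column [13], and for certain nearly totally unimodular matrices [3]. A recent paper [11] verifies it for several classical problems, which do not include tree augmentation. In general one cannot expect a running time that is also *polynomial in* Δ. Indeed, finding a densest subgraph of given order is NP-hard, and it is described by a totally unimodular system with one additional $(0,1)$-row.

We prove that tree augmentation does admit such a running time. For an instance of size $n$ with nonnegative integer weights at most $W$, we obtain:

- a randomized exact algorithm with running time $(n\Delta W)^{O(1)}$;
- a randomized $(1+\varepsilon)$-approximation with running time $(n\Delta/\varepsilon)^{O(1)}$;
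- a deterministic exact algorithm with $n^{O(1+\log\Delta)}$ arithmetic operations, whatever the weights.

The same bounds hold with $2^k$ in place of Δ, where $k$ is the number of odd junctions. The case treated in [8] is $\Delta=1$, or equivalently $k=0$. Our exponents are large, and we do not try to optimize them.

There are two main steps. First, the subtree spanned by the odd junctions splits into $O(\log\Delta)$ paths along which flow conservation can be restored. This leads to a matching problem with $O(\log\Delta)$ side constraints. Lassota and Ligthart [17] solve such problems in randomized polynomial time for unary data and a fixed number of constraints, but they also prove W[1]-hardness in that number. Our second step, a proximity theorem, avoids this difficulty. It makes the *sum of the right-hand sides* of the side constraints $O(\log\Delta)$.

We then study how the complexity depends on the position of the odd junctions. If they lie in a subtree $K$ that has $N(K)$ subtrees, we solve the problem in randomized time $N(K)(nW)^{O(1)}$. Conversely, every tree $K$ can encode arbitrary 3-SAT formulas with $\Omega(\log N(K))$ clauses. This gives the dichotomy stated in the abstract. To our knowledge, even the case of unit weights on caterpillars is new.

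Section 2 fixes the notation, and Section 3 proves the structure theorem. Section 4 formulates the flow equations, and Section 5 proves the proximity theorem. The algorithms are in Section 6 and the dichotomy is in Section 7. The last section treats general integer programs on graphic matrices.

## 2. Basic definitions

Let $T=(V,E)$ be a tree and $L$ a family of *links*, that is, pairs of distinct nodes. Parallel links are allowed. A link *covers* the edges of the path of $T$ between its ends. The *graphic matrix* $A\in\{0,1\}^{E\times L}$ has $A_{e\ell}=1$ if $\ell$ covers $e$. For nonnegative integral vectors $w$ and $b$ we consider the problem

$$\min\{w^Tx:\ Ax\ge b,\ x\in\{0,1\}^L\}.\tag{1}$$

The *augmentation problem* is the case $b=\mathbf 1$. Put $n=|E|+|L|$. Let $W$, $B$ and Δ be the largest weight, the largest entry of $b$ and the largest absolute subdeterminant of $A$, each taken to be at least 1. We assume that (1) is feasible, so that $B\le n$.

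We write $x(S)=\sum_{\ell\in S}x_\ell$, and logarithms are in base 2. Our randomized algorithms always return a feasible solution, which has the asserted quality with probability at least $1/2$.

Let $\delta(v)$ be the set of tree edges at a node $v$. Following [8], let $G_v$ be the graph on the node set $\delta(v)$ that has an edge $ee'$ for each link covering both $e$ and $e'$. The node $v$ is an *odd junction* if $G_v$ is not bipartite, and $k$ denotes the number of odd junctions. The nodes and edges of an odd cycle of $G_v$ index a square submatrix of $A$, which we call a *hole at* $v$. It is the incidence matrix of the cycle, so its determinant is $\pm2$.

A *core* is a subtree $K$ of $T$ that contains all odd junctions. Nodes and edges not in $K$ are *outer*. A link is *attached* at $v\in V(K)$ if it has an end in the component of $T-E(K)$ containing $v$. Thus each link is attached at one or two nodes, and the edges of $K$ that it covers form the path between them.

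A *branch* of $K$ is a maximal path, with at least one edge, whose internal nodes have degree 2 in $K$. A tree with $\lambda\ge2$ leaves has at most $2\lambda-3$ branches.

We also use the following fact. A digraph with outdegrees at most $d$ has a stable set containing at least a fraction $1/(2d+1)$ of its nodes. Indeed, every subgraph has a node of total degree at most $2d$, so $2d+1$ colours suffice to colour it.

## 3. Graphic matrices and subdeterminants

In this section $K$ is a smallest core. If $k\le1$, it is a single node. Otherwise all its leaves are odd junctions.

Independent odd cycles produce large determinants, as is well known for incidence matrices of graphs [15]. Nevertheless, $k$ is not bounded in terms of Δ. Take a path $u_0v_1u_1\cdots v_ku_k$ with a leaf $v_i'$ at each $v_i$, the links $u_{i-1}v_i'$ and $v_i'u_i$, and one long link $u_0u_k$. Every $v_i$ is odd, but $\Delta=2$. The next definition discounts such long links.

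Let $P$ be a subpath of a branch, with at least one edge, and let $L_P$ be the set of links covering all of $P$. We call $P$ *regular* if, for every internal node $v$ of $P$, the graph $G_v$ becomes bipartite when the links of $L_P$ are deleted. Single edges are regular, and so are subpaths of regular paths. Hence a partition of $E(K)$ into the least number of regular paths can be found greedily, branch by branch.

We call the paths of this partition *segments*, and denote their number by $q$. Cutting the branches at all odd junctions shows that $q\le2k$. Our aim is to bound $q$ in terms of Δ.

Root $K$ at a leaf, so that every branch runs downwards. A *window* is a subpath $Q$ of a branch that is the union of two irregular paths with exactly one common node. A hole *belongs to* $Q$ if it is a hole at an internal node of $Q$ and each of its links is attached at some internal node of $Q$. No such link covers both the top edge and the bottom edge of $Q$.

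Let $D$ be a hole belonging to $Q$, and let $\chi$ be the $(0,1)$-vector marking those rows of $D$ that are edges of $Q$. A link of $D$ is *active* if its entry in $D^{-1}\chi$ is nonzero. The hole is *rising* if no active link covers the bottom edge of $Q$, and *falling* if no active link covers the top edge.

**Lemma 3.1.** *Some rising or falling hole belongs to every window.*

*Proof.* Let $Q=P\cup P'$, where $P$ and $P'$ are irregular and $P$ is above $P'$. There is a hole at an internal node of $P$ that uses no link of $L_P$. Each of its links is attached at an internal node of $P$, because these nodes have degree 2 in $K$. In the same way we obtain a hole at an internal node $v$ of $P'$. Both holes belong to $Q$.

If no link of the first hole covers the bottom edge of $Q$, that hole is rising. Otherwise, let $\ell$ be such a link. It covers all of $P'$, and in particular the upper edge $e$ and the lower edge $e'$ of $Q$ at $v$.

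If $e$ is not a row of the second hole, then none of its links covers $e$, and that hole is falling. If $e'$ is not a row, it is rising. In the remaining case, its odd cycle contains a path of even length from $e$ to $e'$. Closing this path with $\ell$ gives another hole belonging to $Q$. In this hole the column of $\ell$ equals $\chi$, so $\ell$ is the only active link. Since $\ell$ does not cover the top edge, the hole is falling. ∎

**Theorem 3.2.** *Every graphic matrix satisfies $q\le210\log\Delta$.*

*Proof.* We may assume that $K$ has $\lambda\ge2$ leaves.

(Leaves) Choose a hole at each leaf $v$ of $K$. Every link covering an edge of $\delta(v)$ is attached at $v$. At most two links of the hole cover the edge of $K$ at $v$, and only these are attached elsewhere as well. Draw an arc from $v$ to another leaf $v'$ if a link of the hole at $v$ is attached at $v'$. This digraph has a stable set of size at least $\lambda/5$. The corresponding holes form a block diagonal submatrix of $A$, and therefore $\lambda\le5\log\Delta$.

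(Windows) The union of two consecutive segments of a branch is irregular, by the minimality of $q$. Thus four consecutive segments form a window, and we obtain $p$ edge-disjoint windows with $q\le4p+6\lambda$. It remains to prove that $p\le45\log\Delta$.

For each window $Q$ choose a hole $D_Q$ by Lemma 3.1, and let $\chi_Q$ be its vector $\chi$. For $Q'\ne Q$, write $Q\to Q'$ if an active link of $D_Q$ covers all of $Q'$. We first find at least $p/5$ windows on which this relation is acyclic. It is acyclic on the windows with falling holes, since there $Q\to Q'$ implies that $Q'$ lies below $Q$.

For the rising holes, order the children of each node of $K$ independently and uniformly at random. List the windows according to the postorder of their bottom nodes. Suppose that an active link of a rising hole $D_Q$ covers another window. Then it leaves $Q$ through the top edge, and at most two links of $D_Q$ do so. Its path in $K$ climbs to a node $u$ from a child $u'$, and then stops or descends through another child $u''$. If it stops, or if $u'$ precedes $u''$, every window that it covers comes after $Q$ in the list.

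This holds for both links with probability at least $1/4$. Indeed, the two events are independent if the links turn at different nodes, and they have joint probability at least $1/3$ if the links turn at the same node. So the relation is acyclic on some quarter of the windows with rising holes. The larger of our two families has at least $p/5$ members.

Within this family, consider a second digraph. It has an arc from $Q$ to $Q'\ne Q$ if some link of $D_Q$ is attached at an internal node of $Q'$. At most four links of $D_Q$ cover edges of $K$, so the outdegrees are at most 4. Let $\mathcal S$ be a stable set of size at least $p/45$.

The holes of $\mathcal S$ have disjoint sets of rows and disjoint sets of columns. Let $A'$ be the square submatrix formed by all these rows and columns. For distinct $Q,Q'\in\mathcal S$, a link of $D_Q$ is not attached at an internal node of $Q'$. So its column, restricted to the rows of $D_{Q'}$, is $\chi_{Q'}$ if the link covers $Q'$, and is zero otherwise. Hence

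$$A'=D+XU^T.$$

Here $D$ is block diagonal with blocks $D_Q$. Column $Q$ of $X$ is $\chi_Q$ padded with zeros, and column $Q$ of $U$ marks the links of the other holes that cover $Q$. It follows that

$$\det A'=\det D\cdot\det(I+U^TD^{-1}X).$$

The $(Q',Q)$ entry of $U^TD^{-1}X$ is zero unless $Q\to Q'$. By acyclicity the last determinant equals 1. Thus $\Delta\ge2^{|\mathcal S|}\ge2^{p/45}$. ∎

## 4. Formulating the flow equations

The arguments of Sections 4–6 apply to any core $K$ and any partition of $E(K)$ into $q$ regular paths, which we continue to call segments.

First we move each end of each link to a new private leaf, joined to the former end by an outer edge of demand 0. This does not change problem (1). It adds only pendant nodes to the graphs $G_v$, so it preserves the core and the segments. Now every link covers either zero or two edges at each original node.

For each original outer node $v$, fix a proper colouring $s_v:\delta(v)\to\{\pm1\}$ of $G_v$. For each internal node $v$ of a segment $P$, fix such a colouring of $G_v$ with $L_P$ deleted.

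We also give a sign $\sigma_e$ to every edge of $P$, starting with $+1$ on its first edge. If $e,e'$ are consecutive edges meeting at $v$, we negate $s_v$ if necessary so that $s_v(e)=\sigma_e$, and put $\sigma_{e'}=-s_v(e')$. The edges of one segment that have the same sign form a *class*. There are at most $2q$ classes.

Consider the following equations in integer variables $x_\ell$ and $y_e$:

$$x_\ell-y_e=0\qquad\text{for both private edges $e$ of each link }\ell,\tag{2}$$

$$\sum_{e\in\delta(v)}s_v(e)y_e=0\qquad\text{for each original outer node }v,\tag{3}$$

$$\sigma_{e'}y_{e'}-\sigma_ey_e=\sum_{f\in\delta(v)\text{ outer}}s_v(f)y_f.\tag{4}$$

Equation (4) is imposed whenever $e,e'$ are consecutive edges of a segment, meeting at $v$. Every variable occurs in at most two equations, with coefficients $\pm1$. So this is a bidirected flow system in the sense of Edmonds and Johnson [10].

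For $x\in\mathbb Z^L$, define $y_e(x)=(Ax)_e$ if $e$ is outer, and $y_e(x)=(Ax)_e-x(L_P)$ if $e$ lies on the segment $P$.

**Lemma 4.1.** *Equations (2) and (3) hold if and only if $y_e=(Ax)_e$ for all outer edges. In that case, (4) holds if and only if for each segment $P$ there is an integer $\theta_P$ with $y_e=y_e(x)+\sigma_e\theta_P$ for all $e\in P$.*

*Proof.* The pair $(x,y(x))$ clearly satisfies (2). It satisfies (3) and (4) because each link contributes either to no term of the equation, or to two edges of opposite colours.

Conversely, given $x$, equations (2) and (3) determine the outer variables one at a time, from the leaves towards $K$. Then (4) says exactly that $\sigma_e(y_e-y_e(x))$ is constant along each segment. ∎

We pass to matchings by a standard variant of Tutte's construction [23]. In a graph where some nodes are declared *optional*, a matching is *admissible* if it covers all the other nodes.

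**Lemma 4.2.** *Consider (2)–(3) or (2)–(4), with $x\in\{0,1\}^L$ and each $y_e$ restricted to an integer subinterval of $[-2n,2n]$. In polynomial time one can detect infeasibility or construct a graph $H$, with an edge $h_\ell$ for each link, such that the following holds. A vector $x$ extends to a solution if and only if some admissible matching contains exactly those $h_\ell$ with $x_\ell=1$.*

*Proof.* Write each $y_e$ as its lower bound plus a sum of $(0,1)$-variables. In each equation, complement the variables with coefficient $-1$. The equation then states that exactly $f$ of its $d$ literals are true, and we may assume $0\le f\le d$. Represent it by $d$ *ports*, one for each literal, and $d-f$ further nodes adjacent to all these ports.

If a variable occurs as the same literal in two equations, join its two ports. For $x_\ell$ this edge is $h_\ell$. If it occurs as opposite literals, join both ports to a new node. If it occurs only once, join its port to a new optional node. Admissible matchings now describe exactly the solutions, a literal being true when its port is matched outside the nodes of its equation. ∎

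Let $H^+$ arise from $H$ by adding one more optional node if the number of nodes is odd, and then joining all optional nodes pairwise. Perfect matchings of $H^+$ restrict to admissible matchings of $H$. Each admissible matching has an odd number of extensions, since the complete graph on $2j$ nodes has $1\cdot3\cdots(2j-1)$ perfect matchings. In particular, a minimum weight admissible matching can be found in strongly polynomial time [21].

Moreover, suppose that the edges of $H$ have labels in a commutative ring of characteristic 2, and give the added edges label 1. Then

$$Z(H)=\sum_{M\text{ admissible}}\ \prod_{h\in M}\operatorname{label}(h)\tag{5}$$

is the Pfaffian of the labelled adjacency matrix of $H^+$. A Pfaffian can be computed with polynomially many ring operations and no divisions [19].

## 5. A proximity theorem

Let $z$ be an optimal solution of the relaxation of (1) that keeps only the constraints of the outer edges. By Lemmas 4.1 and 4.2, applied to (2)–(3) with $b_e\le y_e\le n$, we can compute $z$ in strongly polynomial time.

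An optimal solution of (1) may differ from $z$ in many links. We show that the difference can still be chosen to affect the edges of each class almost uniformly.

The *profile* of $g\in\mathbb Z^L$ is the function $\pi_e(g)=\sigma_ey_e(g)$ on $E(K)$. Its *variation* is the sum of $|\pi_e(g)-\pi_{e'}(g)|$ over all pairs of consecutive edges of all segments. Its *range* on a segment $P$ is

$$r_P(g)=\max_{e\in P}\pi_e(g)-\min_{e\in P}\pi_e(g).$$

**Lemma 5.1.** *For every $x\in\{0,1\}^L$, the vector $x-z$ is a sum of nonzero vectors $g^i\in\{0,\pm1\}^L$ with disjoint supports, such that:*

*(i) for every outer edge $e$, $(Ag^i)_e$ lies between $0$ and $(A(x-z))_e$;*

*(ii) the profile of each $g^i$ has variation at most 2.*

*Proof.* The vector $x-z$, together with the outer entries of $A(x-z)$, satisfies (2) and (3). Split each entry of value $d$ into $|d|$ tokens of value $\operatorname{sign}(d)$. In each of these equations, pair the tokens contributing $+1$ with those contributing $-1$. A token of an outer edge incident with $K$ is paired once, and every other token is paired twice. So the pairing divides the tokens into paths and cycles, each containing at most two tokens of outer edges incident with $K$.

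The tokens of one path or cycle again form a solution of (2) and (3). Let $g^i$ be its link part. By Lemma 4.1, its outer entries are those of $Ag^i$. This gives $g^i\ne0$ and (i). It also shows that the numbers $|(Ag^i)_f|$ sum to at most 2 over the outer edges $f$ incident with $K$. Equation (4) now gives (ii). ∎

**Theorem 5.2.** *Problem (1) has an optimal solution $x^*$ with $\sum_P r_P(x^*-z)\le12Bq$.*

*Proof.* Choose an optimal $x^*$ that minimizes $\|x^*-z\|_1$, and decompose $x^*-z$ by Lemma 5.1. By (i), both $z+g^i$ and $x^*-g^i$ are feasible for the relaxation. The first fact gives $w^Tg^i\ge0$. Thus $x^*-g^i$ costs no more than $x^*$ and is closer to $z$, so it must violate the constraint of some edge $e_i$ of $K$. In particular, $(Ag^i)_{e_i}\ge1$.

At most $B-1$ links of $x^*-g^i$ cover $e_i$. Every $j\ne i$ with $(Ag^j)_{e_i}>0$ supplies a different such link. Hence

$$|\{j:\ (Ag^j)_{e_i}>0\}|\le B\qquad\text{for every }i.\tag{6}$$

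Fix a class $c$, of sign $\sigma$, in a segment $P$. Let $I_c=\{i:e_i\in c\}$, and suppose that this set is nonempty. Let $e'$ and $e''$ be the first and the last of the edges $e_i$, $i\in I_c$, along $P$. Call $i\in I_c$ *global* if $Ag^i$ is positive at $e'$ or at $e''$, and *local* otherwise. By (6) there are at most $2B$ global indices. By (ii), their ranges on all segments add up to at most $4B$.

For a local index $i$, consider the function

$$\psi_i(e)=\sigma\,\pi_e(g^i)+g^i(L_P),\qquad e\in P.$$

It agrees with $Ag^i$ on $c$. So $\psi_i(e')\le0$, $\psi_i(e_i)\ge1$ and $\psi_i(e'')\le0$, where $e_i$ lies between $e'$ and $e''$. This uses up all the variation allowed by (ii). Therefore $\psi_i$ is the incidence vector of a subpath $J_i$ of $P$ containing $e_i$, and the profile of $g^i$ is constant on every other segment.

Let $e\in P$. Among the edges $e_j$ with $j\in I_c$, consider the last one not after $e$ and the first one not before $e$. Every $J_i$ that contains $e$ contains one of these two edges, and $Ag^i$ is positive there. By (6), at most $2B$ of the paths $J_i$ contain $e$. So the sum of the local vectors has range at most $2B$ on $P$, and range zero on the other segments.

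Ranges are subadditive, and each of the at most $2q$ classes contributes at most $6B$. ∎

## 6. Augmentation as matching

Write $\rho_e(x)=(Ax)_e-b_e$ for the slack of an edge $e$. In each class $c$, choose an edge $a_c$ that minimizes $\rho_e(z)$. Theorem 5.2 implies that this edge nearly minimizes $\rho_e(x^*)$ too. We can therefore control the whole class by counting a few links on $a_c$.

A *guess* consists of integers $\tau_c\ge0$ and $\eta_c$ for all classes, where $\eta_c=0$ for the classes of sign $+1$ and

$$\sum_c(\tau_c+|\eta_c|)\le36Bq.$$

There are at most $3q$ free coordinates, so the number of guesses is at most $2^{3q}\binom{36Bq+3q}{3q}=(B+1)^{O(q)}$.

Given a guess, put $\gamma_c=y_{a_c}(z)+\eta_c$ and $t_c=b_{a_c}+\tau_c$. Note that $\sum_ct_c\le38Bq$. The *subproblem* of the guess is to minimize $w^Tx$ over $x\in\{0,1\}^L$ and integral $y$ with $|y_e|\le2n$, subject to (2)–(4) and

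$$y_e\ge b_e\ \ (e\text{ outer}),\qquad y_{a_c}=\gamma_c,\qquad y_e\ge\gamma_c+b_e-t_c\ \ (e\in c),\tag{7}$$

$$(Ax)_{a_c}\ge t_c,\tag{8}$$

where $c$ runs over all classes.

**Lemma 6.1.** *In every solution of a subproblem, $x$ is feasible for (1). For some guess, $x^*$ extends to a solution of the subproblem.*

*Proof.* The outer constraints of (1) follow from Lemma 4.1 and (7). For $e\in c$, they also give

$$(Ax)_e-(Ax)_{a_c}=y_e-y_{a_c}\ge b_e-t_c.$$

Together with (8), this yields $(Ax)_e\ge b_e$.

For the second statement, write $\pi=\pi(x^*-z)$ and $r_P=r_P(x^*-z)$. Put $y_e=(Ax^*)_e$ on the outer edges. On a segment $P$, let $a$ be the chosen edge of its class of sign $+1$, and put $y_e=y_e(x^*)-\sigma_e\pi_a$. Then (2)–(4) hold, $|y_e|\le2n$, and

$$y_e-y_e(z)=\sigma_e(\pi_e-\pi_a).$$

Set $\eta_c=y_{a_c}-y_{a_c}(z)$. This is zero for the class of sign $+1$, and has absolute value at most $r_P$ for the other class.

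Next, set $\tau_c=\rho_{a_c}(x^*)-\min_{e\in c}\rho_e(x^*)$. This definition gives the last inequalities of (7), and the feasibility of $x^*$ gives (8). For $e\in c$, the choice of $a_c$ implies

$$\rho_{a_c}(x^*)-\rho_e(x^*)=\rho_{a_c}(z)-\rho_e(z)+\sigma_e(\pi_{a_c}-\pi_e)\le r_P.$$

So $\tau_c\le r_P$. By Theorem 5.2, $\sum_c(\tau_c+|\eta_c|)\le3\sum_Pr_P\le36Bq$. ∎

The algorithm computes $z$, solves the subproblem of each guess, and returns the cheapest feasible vector found.

**Theorem 6.2.** *Problem (1) admits:*

*(a) a deterministic exact algorithm with $n^{O(1+Bq)}$ arithmetic operations, which is strongly polynomial for fixed $B$ and $q$;*

*(b) a randomized exact algorithm with running time $(B+1)^{O(q)}(nW)^{O(1)}$;*

*(c) for $0<\varepsilon\le1$, a randomized $(1+\varepsilon)$-approximation with $(B+1)^{O(q)}(n/\varepsilon)^{O(1)}$ arithmetic operations.*

*Proof.* Fix a guess. The constraints (7) are bounds on single variables, so Lemma 4.2 gives a graph $H$ that represents all constraints except (8).

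(a) Enumerate, for every class $c$, a set of $t_c$ links covering $a_c$. There are at most $n^{38Bq}$ choices. For each choice, find a minimum weight admissible matching that contains the edges $h_\ell$ of the chosen links. Here $h_\ell$ has weight $w_\ell$, and all other edges have weight zero.

(b) We use the algebraic method of [18, 6], with counters that stop at $t_c$. For a finite field $\mathbb F$ of characteristic 2, let

$$R=\mathbb F[\omega,(\zeta_c)_c]\,\big/\,\big(\omega^{nW+1},\ (\zeta_c^{t_c+1}-\zeta_c^{t_c})_c\big).$$

The monomials $\omega^j\prod_c\zeta_c^{i_c}$ with $j\le nW$ and $i_c\le t_c$ form a basis of $R$. By the inequality of arithmetic and geometric means, its dimension is

$$(nW+1)\prod_c(t_c+1)\le(nW+1)(19B+1)^{2q}.$$

Label each edge $h$ of $H$ by its own indeterminate $\xi_h$. Multiply the label of $h_\ell$ by $\omega^{w_\ell}$, and by $\zeta_c$ for every class $c$ such that $\ell$ covers $a_c$.

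The coefficient of $\omega^j\prod_c\zeta_c^{t_c}$ in (5) is then the sum of $\prod_{h\in M}\xi_h$ over the admissible matchings $M$ of weight $j$ that satisfy (8). These monomials are distinct. So the optimal value of the subproblem is the least $j$ for which this coefficient is a nonzero polynomial.

Substitute independent uniformly random elements of $\mathbb F$ for the $\xi_h$, and evaluate $Z(H)$ in $R$. By the Schwartz–Zippel lemma, we obtain the optimal value with probability at least $1-|V(H)|/|\mathbb F|$.

To find a solution, try to delete the edges $h_\ell$ one at a time, and keep a deletion whenever the optimal value is unchanged. The links that remain form an optimal solution. A field of polynomial size makes all $|L|+1$ evaluations for the guess of Lemma 6.1 correct with probability at least $1/2$. Infeasible outputs are discarded, and $x=\mathbf 1$ is returned if none is left.

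(c) Enumerate the largest weight $w^*$ used by an optimal solution, and delete all heavier links. The core and the segments remain valid. The case $w^*=0$ is trivial. Otherwise, if the instance is still feasible, apply (b) with the weights $\lceil nw_\ell/(\varepsilon w^*)\rceil$. For the correct $w^*$, rounding loses at most $\varepsilon w^*$, which is at most $\varepsilon$ times the optimum. ∎

Taking $B=1$, and using Theorem 3.2 and $q\le2k$, we obtain our main result. The algorithms do not need to know Δ.

**Corollary 6.3.** *The augmentation problem can be solved in randomized time $(n\Delta W)^{O(1)}$, and deterministically with $n^{O(1+\log\Delta)}$ arithmetic operations. It has a randomized $(1+\varepsilon)$-approximation with $(n\Delta/\varepsilon)^{O(1)}$ arithmetic operations. The same statements hold with $2^k$ in place of Δ.*

## 7. The shape of the core

Even when Δ is exponentially large, the problem may be tractable because of the position of the odd junctions. Let $N(K)$ denote the number of nonempty subtrees of a tree $K$. The next proof combines matching polynomials with inclusion–exclusion in characteristic 2, in the spirit of Björklund [5].

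**Theorem 7.1.** *Given a core $K$, the augmentation problem can be solved in randomized time $N(K)(nW)^{O(1)}$. It has a randomized $(1+\varepsilon)$-approximation with $N(K)(n/\varepsilon)^{O(1)}$ arithmetic operations.*

*Proof.* Let $H$ be the graph of Lemma 4.2 for (2)–(3), with $b_e\le y_e\le n$ on the outer edges. Label it as in the proof of Theorem 6.2(b), without the variables $\zeta_c$.

Each of these equations belongs to one component of $T-E(K)$. Hence the nodes of $H$ fall into groups indexed by $V(K)$. The only edges between different groups are edges $h_\ell$, and $h_\ell$ joins the groups of the nodes at which $\ell$ is attached. For a subtree $C$ of $K$, let $H_C$ be the subgraph induced by the groups of $V(C)$. Define

$$\Phi=\sum_{S\subseteq E(K)}\ \prod_{C\text{ component of }K-S}Z(H_C).$$

The term of $S$ lists the admissible matchings whose links cover no edge of $S$. A matching whose links leave exactly $j$ edges of $K$ uncovered is therefore listed $2^j$ times. In characteristic 2 it survives only if $j=0$. So $\Phi$ lists exactly the matchings that represent feasible augmentations.

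Root $K$, and let $\Phi(v)$ be the analogous sum for the subtree formed by $v$ and its descendants. Grouping the terms by the component that contains $v$ gives

$$\Phi(v)=\sum_{C}Z(H_C)\prod_{u}\Phi(u).$$

Here $C$ runs over the subtrees with top node $v$, and $u$ runs over the nodes outside $C$ whose parent is in $C$. Thus $\Phi$ can be evaluated with $N(K)$ Pfaffians. Random substitution, recovery of a solution and rounding of the weights work as in Theorem 6.2. ∎

The quantity $N(K)$ also gives a lower bound, for every single tree $K$.

**Theorem 7.2.** *Let $K$ be a tree with at least one edge, and let $\varphi$ be a 3-SAT formula with at most $\frac1{36}\log N(K)$ clauses. In time polynomial in the size of $K$, one can construct an integer $\nu$ and a unit weight augmentation instance with core $K$, whose optimum is $\nu$ if and only if $\varphi$ is satisfiable.*

*Proof.* (Choosing the branches) Root $K$ at a leaf. An *antichain* is a set of branches none of which lies above another. Let $\mu$ be the maximum of $\prod_{P\in\mathcal A}(|P|+1)$ over all antichains $\mathcal A$, where $|P|$ is the number of edges of $P$. An optimal antichain can be computed from the leaves upwards. We claim that $N(K)\le\mu^6$.

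Let $f$ be the number of subtrees containing the root. A subtree is determined by its top node and by its union with the path to the root. Since $f\ge|V(K)|$, this gives $N(K)\le f^2$.

If $K$ has $\lambda'$ leaves besides the root, then it has at most $2\lambda'$ branches, and $\mu\ge2^{\lambda'}$. A subtree containing the root is determined by the set of branches that it contains entirely, together with an initial part of each highest remaining branch. The latter branches form an antichain. So $f\le2^{2\lambda'}\mu\le\mu^3$, which proves the claim.

(Placing the clauses) We may assume that no clause repeats a variable. Give each branch $P$ of an optimal antichain at most

$$j_P=\max\{1,\lfloor\log_8|P|\rfloor\}\ \ge\ \tfrac16\log(|P|+1)$$

clauses. By the claim, this accommodates all of $\varphi$.

If $P$ receives more than one clause, replace its clauses by an equivalent set in which every clause contains all their variables. One new clause is needed for each falsifying assignment, so there are at most $8^{j_P}\le|P|$ of them. Assign the clauses of $P$ to distinct edges of $P$.

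For each variable, take the union of the paths from the root to the bottom nodes of the branches in which it occurs. As these branches come from an antichain, this subtree contains the edge of a clause exactly when the clause contains the variable.

(The links) For each variable, let $v_0,v_1,\dots,v_r=v_0$ be a closed walk around its subtree. For $i=1,\dots,r$ create new leaves $\alpha_i$ and $\beta_i$, a *true link* $\alpha_i\beta_i$ and a *false link* $\beta_i\alpha_{i+1}$, where $\alpha_{r+1}=\alpha_1$.

Hang $\alpha_i$ at $v_{i-1}$. Hang $\beta_i$ at $v_i$ if the edge $v_{i-1}v_i$ carries a clause in which the variable is positive, and at $v_{i-1}$ otherwise. In the first case the true link covers $v_{i-1}v_i$, and in the second case the false link does. The two links cover no other edge of $K$. Finally, for each edge of $K$ without a clause, hang a new leaf at each of its ends and join these two leaves by a link.

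All new nodes are leaves, so $K$ is a core. Let $2\nu$ be their number. Every augmentation has at least $\nu$ links, and one with exactly $\nu$ links is a perfect matching of the new leaves. Such a matching contains the links added last and, for each variable, either all its true links or all its false links. It covers the edge of a clause exactly when the corresponding assignment satisfies that clause. ∎

**Corollary 7.3.** *Let $\mathcal K$ be a class of trees closed under edge contraction, and consider the augmentation instances given with a core in $\mathcal K$.*

*(a) If the trees of $\mathcal K$ have a bounded number of leaves, the problem is solvable in randomized polynomial time for polynomially bounded weights. For arbitrary weights it has a fully polynomial randomized approximation scheme.*

*(b) Otherwise, it is NP-hard even for unit weights.*

*Proof.* If $K$ has at most $\lambda$ leaves, each of its subtrees is spanned by at most $\lambda$ nodes. So $N(K)\le|V(K)|^\lambda$, and Theorem 7.1 gives (a). In case (b), $\mathcal K$ contains all stars. For a formula with $m$ clauses, apply Theorem 7.2 to the star with $36m$ edges. ∎

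Part (b) also follows from the known hardness for diameter four [14]. Part (a) applies to every instance on a caterpillar, since the spine is a core.

For the star with $36m$ edges, our construction has size $O(m)$ and every link covers at most three edges. Hadamard's inequality then gives $\Delta=2^{O(m)}$. Under the randomized Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(m)}$ [16]. Hence, under this hypothesis, none of the running times $\Delta^{o(1)}n^{O(1)}$, $2^{o(k)}n^{O(1)}$ and $N(K)^{o(1)}n^{O(1)}$ is possible, even for unit weights.

## 8. Further extensions

Conforti, Galluccio and Proietti [8] gave a 2-approximation for integer covering programs with a graphic matrix and an arbitrary right-hand side. When the subdeterminants are bounded and the weights are small, these programs can be solved exactly, even with capacities.

**Corollary 8.1.** *Fix Δ, and consider*

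$$\min\{w^Tx:\ Ax\ge b,\ 0\le x\le u,\ x\text{ integral}\},$$

*where $A$ is graphic with all subdeterminants at most Δ in absolute value, and $w$ is nonnegative and integral. The integral vectors $b$ and $u$ are written in binary, and entries of $u$ may be infinite. This problem is solvable in randomized time polynomial in the input size and $W$.*

*Proof.* Solve the linear relaxation. If it is feasible, rounding up shows that the integer program is feasible too. By the theorem of Cook, Gerards, Schrijver and Tardos [9], some optimal integral solution differs from the fractional optimum by at most $|L|\Delta$ in every coordinate.

Each variable can thus be written as a known integer plus a sum of at most $2n\Delta$ variables with values in $\{0,1\}$. Subtract the contribution of the known integers from $b$, and replace negative demands by zero. We obtain an instance of (1) with parallel links, whose size and demands are $O(n^2\Delta)$. Repeating columns does not increase Δ, so Theorems 3.2 and 6.2(b) apply. ∎

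Two questions remain open. We do not know whether the randomized algorithms of Corollary 6.3 and Theorem 7.1 can be made deterministic. We also do not know whether their exact versions can be made polynomial in $\log W$.
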